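# The Modified Gauss–Newton Method for the Calderón Problem in a Ball: When the Derivative Can Be Frozen

Claude

*Autonomous unpublished manuscript*

**Abstract**—The regularized Gauss–Newton method with a frozen derivative is studied for the Calderón problem in a ball of $\mathbb R^d$, $d\ge2$, with data in a Hilbert–Schmidt norm. For the Schrödinger equation, the linearizations at a bounded potential and at zero are proved to be equivalent if and only if the potential lies in an explicit Hilbert space of real-analytic functions. Among information operators whose energy spaces consist of bounded functions and are dense in $L^2$, the same space singles out those for which the process frozen at zero is Fejér in its energy norm, with radius and step size independent of the regularization parameter. On compact sets of such analytic potentials, the nonlinear and linearized residuals are comparable without any smallness assumption. For potentials and conductivities that are close to the initial point in the corresponding analytic norm, one derivative and $O(\ln(1/\delta))$ iterations give order optimal errors on source classes.

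**Keywords:** ill-posed problem, modified Gauss–Newton method, information operator, Calderón problem, range invariance, Fejér mapping

## 1. INTRODUCTION

Let an ill-posed equation
$$A(u)=f \tag{1}$$
be given through data $f_\delta$ with $\|f-f_\delta\|\le\delta$. Vasin [1] regularizes it by the equation
$$A'(u^0)^*(A(u)-f_\delta)+\alpha B(u-u^0)=0, \tag{2}$$
where the information operator $B$ expresses prior knowledge of the solution. He solves (2) by the process
$$u^{n+1}=u^n-\gamma\,[A'(u^0)^*A'(u^0)+\alpha B]^{-1}[A'(u^0)^*(A(u^n)-f_\delta)+\alpha B(u^n-u^0)]\equiv T(u^n), \tag{3}$$
which needs a single derivative. In [1] the Fejér property is obtained in a ball whose radius is proportional to $\alpha$. Optimality is obtained for $B=I$ under an assumed factorization of $A'(u)$ through $A'(u^0)$. Other analyses of frozen methods [2–4] also assume a factorization. A standard one, going back to [5], is
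$$A'(u)=R(u,u')A'(u'),\qquad \|R(u,u')-I\|\le C\|u-u'\|. \tag{4}$$
Such conditions are notoriously hard to verify for problems with boundary measurements. We ask whether the information operator can make (4) true, and which operators do so.

We study this question for the Calderón problem. Let $\Omega$ be the unit ball in $\mathbb R^d$, $d\ge2$, and let $\Sigma$ be its boundary with the normalized measure. All functions are real. The unknown $u\in L^\infty(\Omega)$ is a potential or a logarithmic conductivity:
$$\text{(P)}\quad -\Delta v+uv=0,\qquad\qquad \text{(C)}\quad \operatorname{div}(e^u\nabla v)=0 .$$
We call $u$ admissible if the Dirichlet problem is uniquely solvable, which is always so in case (C). Put $A(u)=\Lambda_u-\Lambda_0$, where $\Lambda_u$ is the Dirichlet-to-Neumann map. Throughout,
$$s\ge1,\qquad s>(d-1)/2,$$
and the data space $F$ consists of the Hilbert–Schmidt operators from $H^s(\Sigma)$ to $H^{-s}(\Sigma)$.

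Let $\mathcal H_\ell$ be the space of homogeneous harmonic polynomials of degree $\ell$, and write $\langle n\rangle=1+n$. Every power series can be written uniquely as $\Phi=\sum_{\ell,k\ge0}|x|^{2k}Y_{\ell k}$ with $Y_{\ell k}\in\mathcal H_\ell$. Define the Hilbert space $E^t$ by
$$\|\Phi\|_{E^t}^2=\sum_{\ell,k}\langle\ell+k\rangle^{2t}\langle k\rangle^{2t+2-d}\,\|Y_{\ell k}\|_{L^2(\Sigma)}^2<\infty . \tag{5}$$
These series converge locally uniformly in $\Omega$ with all derivatives, and their sums are real-analytic. Every entire function belongs to $E^t$. For $d=2$, the squared norm of $\sum a_{mn}z^m\bar z^n$ is $\sum\langle m\rangle^{2t}\langle n\rangle^{2t}|a_{mn}|^2$. Put
$$\mathcal U=E^{s-1}\cap L^\infty,\ \ \mathcal R=E^s\ \text{ in case (P)};\qquad \mathcal U=E^s,\ \ \mathcal R=E^{s-1}\ \text{ in case (C)}.$$

The results are as follows.

- For both problems, (4) holds in the norm of $\mathcal U$ near every admissible point of $\mathcal U$ (Theorem 1).
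- For (P), the norms $\|A'(u)h\|$ and $\|A'(0)h\|$ are equivalent if and only if $u\in\mathcal U$ (Theorem 2).
- On compact sets of admissible coefficients in $\mathcal U$, the norms $\|A(u_1)-A(u_2)\|$ and $\|A'(0)(u_1-u_2)\|$ are equivalent. For (C) with $d\ge3$, the coefficients are also assumed to be Lipschitz (Theorem 3).
- For (P) with $u^0=0$, suppose that the energy space of $B$ lies in $L^\infty$ and is dense in $L^2$. Then (3) is Fejér in its energy norm, with radius and step size independent of $\alpha$, if and only if that space lies in $\mathcal U$ (Theorem 4). Gaussian prior covariances qualify, and Sobolev penalties do not.
- With such analytic energy spaces, and also with $B=I$ in case (P) for source exponents $p\ge1/2$, the frozen method is locally order optimal (Theorem 5).

The closest earlier results concern the tangential cone condition. This is a consequence of (4) that involves only the direction $u-u'$. For impedance tomography it was proved in finite-dimensional settings [6], and by Kindermann [7] for ordered pairs of conductivities and for pairs whose difference satisfies a Hölder source condition. Kaltenbacher [8, 9] obtains a range invariance condition after enlarging the space of unknowns; in [8] adjoint range invariance for boundary measurements is described as seemingly out of reach. For radial coefficients the forward map factors through its linearization [10, 11]. Garde and Hyvönen [12] prove Lipschitz stability of the linearized planar problem on polyharmonic functions. We know of no earlier proof of (4) for the Calderón problem on an infinite-dimensional space of nonradial coefficients, and of no converse.

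Our main tool is the fact that the products of two harmonic functions span an algebra, namely $E^s$. Spaces with weights depending on $(\ell+k,k)$ are familiar from analysis on the Lie ball [13]. The operator $W_q$ below is of Bergman–Vekua type [14]. The induction in Section 5 follows the usual pattern for frozen methods [2–4].

## 2. PRODUCTS OF HARMONIC FUNCTIONS

Put $D_\ell=\dim\mathcal H_\ell\asymp\langle\ell\rangle^{d-2}$ and $\beta_\ell=\langle\ell\rangle^{-2s}$, so that $\sum\beta_\ell D_\ell<\infty$. Let $Z_\ell(x,y)$ be the reproducing kernel of $\mathcal H_\ell$ with the $L^2(\Sigma)$ norm.

For a nonnegative array $c=(c_{\ell k})$ of polynomial growth, let $E(c)$ be the Hilbert space with squared norm $\sum\|Y_{\ell k}\|^2/c_{\ell k}$. Its reproducing kernel is $\sum c_{\ell k}|x|^{2k}|y|^{2k}Z_\ell(x,y)$. Thus $E^t=E(c^t)$, where
$$c^t_{\ell k}=\langle\ell+k\rangle^{-2t}\langle k\rangle^{d-2-2t}.$$
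We identify $H^s(\Sigma)$, by harmonic extension, with the subspace $H$ of harmonic functions in $E^s$. Then $H=E(\beta)$, where $\beta_{\ell k}=\beta_\ell\delta_{k0}$. Regarding operators as bilinear forms, we identify $F$ with the Hilbert tensor product $H\otimes H$. The multiplication map $\Phi\otimes\Psi\mapsto\Phi\Psi$ is denoted by $\mu$.

On $\Sigma$ we have $Z_iZ_j=\sum_\ell\Gamma_{ij}^\ell Z_\ell$. The coefficients are nonnegative and vanish unless
$$i=a+\kappa,\qquad j=b+\kappa,\qquad \ell=a+b \tag{6}$$
for some integers $a,b,\kappa\ge0$. Hence the product of the kernels of $E(c)$ and $E(c')$ is the kernel of a space $E(c*c')$, where
$$(c*c')_{\ell k}=\sum_{i+j+2k_1+2k_2=\ell+2k}c_{ik_1}c'_{jk_2}\Gamma_{ij}^\ell .$$
By Aronszajn's product theorem [15], $\mu$ is a coisometry from $E(c)\otimes E(c')$ onto $E(c*c')$.

The number $\Gamma_{ij}^\ell D_\ell$ is the integral of $Z_iZ_jZ_\ell$ over $\Sigma$ in one variable, so it is symmetric in its three indices. Evaluating the expansion of $Z_jZ_\ell$ on the diagonal therefore gives
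$$\sum_i\Gamma_{ij}^\ell=D_j . \tag{7}$$

**Lemma 1.** *The map $\mu$ sends $H\otimes H$ boundedly onto $E^s$. It is bounded from $E^t\otimes E^s$ to $E^t$ for $t=s$ and $t=s-1$. In particular, $E^s$ is a commutative Banach algebra up to an equivalent norm, and $E^{s-1}$ is a module over it.*

**Proof.** We first show that
$$(\beta*\beta)_{\ell k}=\sum_{a+b=\ell}\beta_{a+k}\beta_{b+k}\Gamma_{a+k,b+k}^\ell\asymp c^s_{\ell k}. \tag{8}$$

Let $d=2$. Then $Z_0=1$ and $Z_\ell=2\cos\ell\theta$ for $\ell\ge1$. In the notation (6), $\Gamma_{ij}^\ell$ equals $1$ or $2$ if $ab\kappa=0$, and is zero otherwise. The sum in (8) is thus comparable to $\beta_k\beta_{\ell+k}$ for $k\ge1$, and to $\sum_{a+b=\ell}\beta_a\beta_b\asymp\beta_\ell$ for $k=0$.

Let $d\ge3$ and $\lambda=d/2-1$. Then $Z_\ell=\lambda^{-1}(\ell+\lambda)C_\ell^\lambda$. Dougall's linearization formula for the Gegenbauer polynomials [16, (18.18.22)] gives
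$$\Gamma_{ij}^\ell=\frac{(i+\lambda)(j+\lambda)}{\lambda(\ell+\kappa+\lambda)}\,\frac{(\lambda)_a(\lambda)_b(\lambda)_\kappa}{a!\,b!\,\kappa!}\,\frac{(2\lambda)_{\ell+\kappa}}{(\lambda)_{\ell+\kappa}}\,\frac{\ell!}{(2\lambda)_\ell}
\asymp\frac{\langle i\rangle\langle j\rangle\big(\langle a\rangle\langle b\rangle\langle\kappa\rangle\langle\ell+\kappa\rangle\big)^{\lambda-1}}{\langle\ell\rangle^{2\lambda-1}} .$$
By symmetry we may sum over $a\le\ell/2$ only. There $\langle b\rangle\asymp\langle\ell\rangle$ and $\langle b+k\rangle\asymp\langle\ell+k\rangle$, so
$$(\beta*\beta)_{\ell k}\asymp\langle\ell+k\rangle^{\lambda-2s}\langle k\rangle^{\lambda-1}\langle\ell\rangle^{-\lambda}\sum_{a\le\ell/2}\langle a+k\rangle^{1-2s}\langle a\rangle^{\lambda-1}.$$
Since $0<\lambda<2s-1$, the last sum is comparable to
$$\langle k\rangle^{1-2s}\min(\langle\ell\rangle,\langle k\rangle)^\lambda\asymp\langle k\rangle^{1-2s}\big(\langle\ell\rangle\langle k\rangle/\langle\ell+k\rangle\big)^\lambda .$$
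This proves (8), and with it the first assertion.

Next we show that $c^s*\beta\le Cc^s$. With $i=a+\kappa$ and $j=b+\kappa$,
$$(c^s*\beta)_{\ell k}=\sum_{\kappa=0}^k\ \sum_{a+b=\ell}\langle k-\kappa\rangle^{d-2-2s}\,\beta_{a+k}\,\beta_j\,\Gamma_{ij}^\ell . \tag{9}$$

For $\kappa\ge k/2$, use $\beta_{a+k}\le\beta_i$. By (8), the sum of $\beta_i\beta_j\Gamma_{ij}^\ell$ over $a+b=\ell$ is at most $Cc^s_{\ell\kappa}\le C'c^s_{\ell k}$. The remaining factor is summable in $\kappa$, because $2s>d-1$.

For $\kappa<k/2$, the first factor in (9) is at most $C\langle k\rangle^{d-2-2s}$. One of the numbers $a+k$ and $b$ is at least $(\ell+k)/2$, so
$$\beta_{a+k}\beta_j\le C\beta_{\ell+k}(\beta_i+\beta_j).$$
Distinct terms correspond to distinct pairs $(i,j)$, and (7) gives $\sum_{i,j}(\beta_i+\beta_j)\Gamma_{ij}^\ell=2\sum\beta_jD_j<\infty$. These terms therefore also contribute at most $Cc^s_{\ell k}$.

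Replacing $c^s$ by $c^{s-1}$ multiplies each term of (9) by $\langle a+k\rangle^2\langle k-\kappa\rangle^2\le\langle\ell+k\rangle^2\langle k\rangle^2$. Hence $c^{s-1}*\beta\le Cc^{s-1}$ as well. For both values of $t$ we conclude that $c^t*c^s\asymp(c^t*\beta)*\beta\le Cc^t$. ∎

**Lemma 2.** *(i) The embeddings $E^s\subset C(\bar\Omega)$ and $E^s\subset E^{s-1}$ are compact. The embeddings $E^s\subset H^1(\Omega)$ and $E^{s-1}\subset L^1(\Omega)$ are bounded. The operator $\Pi$ that takes $\Phi$ to the harmonic extension of $\Phi|_\Sigma$ is bounded from $E^s$ to $H$.*

*(ii) The operator $\Delta:E^s\to E^{s-1}$ is bounded. It has the bounded right inverses $G_0$ and $G=(I-\Pi)G_0$, where*
$$G_0(|x|^{2k}Y)=\frac{|x|^{2k+2}Y}{(2k+2)(2k+2\ell+d)},\qquad Y\in\mathcal H_\ell .$$

**Proof.** We have $\sum_kc^s_{\ell k}\le C\beta_\ell$ and $\max_\Sigma|Y|\le D_\ell^{1/2}\|Y\|$ for $Y\in\mathcal H_\ell$. By the Cauchy–Schwarz inequality,
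$$\sum_{\ell+2k\ge n}\max_\Sigma|Y_{\ell k}|\le\varepsilon_n\|\Phi\|_{E^s},\qquad\varepsilon_n\to0 . \tag{10}$$
This gives the first compact embedding. The second holds because $c^s_{\ell k}/c^{s-1}_{\ell k}\to0$.

Consider a Hilbert norm in which terms with different $\ell$ are orthogonal and $|x|^{2k}Y$ has squared norm at most $m_{\ell k}\|Y\|^2$. By the Cauchy–Schwarz inequality in $k$, this norm is bounded on $E(c)$ whenever $\sup_\ell\sum_km_{\ell k}c_{\ell k}<\infty$. For the trace in $H$ take $m_{\ell k}=1/\beta_\ell$. For $H^1(\Omega)$ take $m_{\ell k}=C\langle\ell+k\rangle$.

Our assumptions imply $4s>d+1$, so we can choose $\theta\in(0,1)$ with $4s>d+2-\theta$. For the space $L^2(\Omega;(1-|x|)^\theta dx)$, which is contained in $L^1(\Omega)$, take $m_{\ell k}=C\langle\ell+k\rangle^{-1-\theta}$. Then
$$\sum_km_{\ell k}c^{s-1}_{\ell k}\le C\sum_k\langle k\rangle^{d+1-\theta-4s}<\infty .$$
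This proves (i). Part (ii) follows from the identity $\Delta(|x|^{2k+2}Y)=(2k+2)(2k+2\ell+d)|x|^{2k}Y$ and from (5). ∎

## 3. RANGE OF THE ADJOINT DERIVATIVE

For $q\in E^{s-1}$, put $\mathcal N_q=\{\Phi\in E^s:\Delta\Phi=q\Phi\}$. We write $Gq$ and $G_0q$ for multiplication by $q$ followed by $G$ or $G_0$. Both operators are compact in $E^s$. For polynomial $q$ this follows from Lemmas 1 and 2, and for general $q$ it follows by approximation.

**Lemma 3.** *For all $q_1,q_2\in E^{s-1}$, the map $\mu$ sends $\mathcal N_{q_1}\otimes\mathcal N_{q_2}$ onto $E^s$.*

**Proof.** The operator $G_0q$ raises the order of vanishing at the origin, so it has no nonzero complex eigenvalue. Being compact, it is quasinilpotent. Hence the series
$$W_q=\sum_{m\ge0}(G_0q)^m$$
converges in norm, and $W_q-I$ is compact. Since $\Delta(I-G_0q)=\Delta-q$, the operator $W_q$ maps $H$ into $\mathcal N_q$.

Let $L:E^s\to H\otimes H$ be the adjoint of the coisometry $\mu:H\otimes H\to E(\beta*\beta)$. By (8), it is a bounded right inverse of $\mu$, and it commutes with $O(d)$. By (6), it maps $|x|^{2k}\mathcal H_\ell$ into $\bigoplus_{a+b=\ell}\mathcal H_{a+k}\otimes\mathcal H_{b+k}$. Write
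$$\mu(W_{q_1}\otimes W_{q_2})L=I+N .$$
It suffices to prove that $I+N$ is invertible.

Let $E_{(n)}\subset E^s$ be the closed span of the terms with $k\ge n$. Both factors of $L\Phi$, for $\Phi\in E_{(n)}$, involve only harmonics of degree at least $n$. Since $W_{q_1}-I$ and $W_{q_2}-I$ are compact,
$$\eta_n:=\|N|_{E_{(n)}}\|\to0 .$$
We claim that $NE_{(n)}\subset E_{(n+1)}$. This gives $\|N^n\|\le\eta_0\cdots\eta_{n-1}$, so the Neumann series for $(I+N)^{-1}$ converges.

To prove the claim, expand $N\Phi$ into the terms
$$\mu\big((G_0q_1)^{m_1}\otimes(G_0q_2)^{m_2}\big)L\Phi,\qquad m=m_1+m_2\ge1 .$$
Each term is the value of a bounded $O(d)$-equivariant multilinear map of $m$ potentials and of $\Phi$. By continuity, we may let the potentials be homogeneous polynomials of degrees $n_1,\dots,n_m$ and take $\Phi\in|x|^{2k}\mathcal H_\ell$. The values then span an $O(d)$-invariant space $M$ of homogeneous polynomials of degree $\ell+2k+\sum n_i+2m$. Therefore $M$ is a sum of some of the irreducible, pairwise inequivalent spaces $|x|^{2k'}\mathcal H_{\ell'}$ of that degree.

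Now rotate in the $(x_1,x_2)$-plane. By equivariance, every element of $M$ depends on the angle of rotation as a trigonometric polynomial of order at most $\ell+\sum n_i$. On the other hand, $\mathcal H_{\ell'}$ contains $\operatorname{Re}(x_1+ix_2)^{\ell'}$, which has order $\ell'$. Thus $\ell'\le\ell+\sum n_i$, and comparison of degrees gives $k'\ge k+m\geq k+1$. ∎

Let $V_u\varphi$ be the solution of (P) or (C) with boundary value $\varphi\in H$, and let $(e_i)$ be an orthonormal basis of $H$. For finite sums $w=\sum w_{ij}e_i\otimes e_j$, the standard formula for the derivative is
$$\langle A'(u)h,w\rangle_F=\int_\Omega h\,J(u)w\,dx, \tag{11}$$
where
$$J(u)w=\sum w_{ij}\,V_ue_i\,V_ue_j\ \ \text{in case (P)},\qquad J(u)w=e^u\sum w_{ij}\,\nabla V_ue_i\cdot\nabla V_ue_j\ \ \text{in case (C)}.$$

In case (P), $V_u:H\to C(\bar\Omega)$ is bounded and depends locally Lipschitz continuously on the admissible potential $u\in L^\infty$. Hence so does $J(u):F\to C(\bar\Omega)$, because $\sum_i(V_ue_i)(x)^2\le\|V_u\|^2$. In particular, $A'(u)$ extends to $L^2(\Omega)$, and its adjoint there is $J(u)$. Green's formula gives
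$$\langle A(u_1)-A(u_2),w\rangle_F=\int_\Omega(u_1-u_2)\,\mu(V_{u_1}\otimes V_{u_2})w\,dx, \tag{12}$$
so $A$ is an $F$-valued differentiable map. In case (C), the corresponding facts for $u\in\mathcal U$ are part of the next proof.

Put
$$\|h\|_*=\sup\Big\{\int_\Omega h\Phi\,dx:\ \|\Phi\|_{\mathcal R}\le1\Big\}.$$
This is a norm, since $\mathcal R$ contains all polynomials.

**Theorem 1.** *Consider (P) or (C), and let $u^0\in\mathcal U$ be admissible. Then $J(u^0)$ maps $F$ boundedly onto $\mathcal R$, and*
$$\|A'(u^0)h\|\asymp\|h\|_*,\qquad h\in L^\infty(\Omega).$$
*In some ball of $\mathcal U$ centered at $u^0$, condition (4) holds with the norm of $\mathcal U$, as an identity between operators from $L^\infty(\Omega)$ to $F$. For all small $\rho$ and $\|u-u^0\|_{\mathcal U},\|u'-u^0\|_{\mathcal U}\le\rho$,*
$$\|A(u)-A(u')-A'(u^0)(u-u')\|\le C\rho\,\|A'(u^0)(u-u')\| . \tag{13}$$
*The constants may depend on $u^0$.*

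**Proof.** Let $u\in\mathcal U$ be admissible. In case (P) put $\tau=1$ and $q=u$. In case (C) put $\tau=e^{u/2}$ and $q=\tau^{-1}\Delta\tau$. By Lemmas 1 and 2, $\tau^{\pm1}\in E^s$ and $q\in E^{s-1}$, and all of them depend analytically on $u$. In case (C),
$$\operatorname{div}(e^u\nabla v)=\tau(\Delta-q)(\tau v). \tag{14}$$

Suppose that $\Phi=Gq\Phi$ in $E^s$. Then $\Phi/\tau\in C(\bar\Omega)\cap H^1(\Omega)$ solves the homogeneous Dirichlet problem, so $\Phi=0$. By the Fredholm alternative, $I-Gq$ is invertible. Consequently,
$$V_u\varphi=\tau^{-1}(I-Gq)^{-1}\Pi(\tau\varphi).$$
This is an isomorphism of $H$ onto $\tau^{-1}\mathcal N_q$, with inverse $\Pi$, and it depends analytically on $u$. By Lemma 3, $\mu(V_u\otimes V_u)$ maps $F$ onto $\tau^{-2}E^s=E^s$.

In case (P), this operator is $J(u)$. In case (C),
$$J(u)w=\tfrac12\operatorname{div}\big(e^u\nabla\mu(V_u\otimes V_u)w\big).$$
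The operator (14) maps $E^s$ onto $E^{s-1}$, because $\Delta-q=\Delta(I-Gq)$. So in both cases $J(u):F\to\mathcal R$ is bounded, surjective, and analytic in $u$.

Since $\mathcal R\subset L^1$, formula (11) defines a bounded operator $A'(u):L^\infty\to F$ that depends continuously on $u$. In case (C), integration along segments now shows that $A$ is a differentiable map from $\mathcal U$ to $F$. The equivalence of norms follows from (11) and the open mapping theorem.

For $u'$ near $u^0$, the operators $J(u')$ have uniformly bounded right inverses $J(u')^+$. Define $R(u,u')$ by
$$R(u,u')^*=I+J(u')^+\big(J(u)-J(u')\big).$$
Then $J(u)=J(u')R(u,u')^*$, which by (11) is (4). Integrating (4), with $u^0$ as the second argument, along the segment from $u'$ to $u$ gives (13). ∎

For potentials, membership in $\mathcal U$ is also necessary.

**Theorem 2.** *Consider (P), and let $u\in L^\infty(\Omega)$ be admissible. The following are equivalent:*

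*(i) $\|A'(u)h\|\asymp\|A'(0)h\|$ for all $h\in L^2(\Omega)$;*

*(ii) the range of $A'(u)^*:F\to L^2(\Omega)$ is $E^s$;*

*(iii) $u\in E^{s-1}$.*

**Proof.** By Douglas's lemma [17], (i) holds if and only if $A'(u)^*$ and $A'(0)^*$ have the same range. By Lemma 1, the range of $A'(0)^*$ is $E^s$. So (i) and (ii) are equivalent. Theorem 1 shows that (iii) implies (ii).

Assume (ii). By the closed graph theorem, $J=J(u)$ is bounded from $F$ to $E^s$. Put $v_i=V_ue_i$. For a symmetric $w\in F$, define
$$\Psi(w)=\sum_{i,j,k,l}w_{ij}w_{kl}\,\Delta(v_iv_k)\,v_jv_l .$$
This is the image of the element $\sum w_{ij}w_{kl}(e_i\otimes e_k)\otimes(e_j\otimes e_l)$ of $F\otimes F$ under $\mu(\Delta J\otimes J)$. By Lemmas 1 and 2, $\Psi$ is a continuous map into $E^{s-1}$.

The functions $v_i$ belong to $C^1\cap H^2_{\rm loc}$ in $\Omega$, and $\Delta(v_iv_k)=2uv_iv_k+2\nabla v_i\cdot\nabla v_k$. For finite symmetric sums $w$ this gives
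$$\Psi(w)=2u\,(Jw)^2+\tfrac12|\nabla Jw|^2\quad\text{a.e.}$$
Convergence in $E^t$ implies locally uniform convergence with derivatives, so the identity holds for all symmetric $w\in F$.

By (ii), there is a $w$ with $Jw=1$. Symmetrizing $w$ does not change $Jw$. Hence $2u=\Psi(w)\in E^{s-1}$. ∎

The nonlinear problem can be compared with Calderón's linearization globally.

**Theorem 3.** *Let $\mathcal C\subset\mathcal U$ be a set of admissible coefficients. In case (P), assume that $\mathcal C$ is compact in $E^{s-1}$. In case (C), assume that $\mathcal C$ is compact in $E^s$ and, if $d\ge3$, that its elements are Lipschitz. Then there is a constant $C$ such that*
$$C^{-1}\|A'(0)(u_1-u_2)\|\le\|A(u_1)-A(u_2)\|\le C\|A'(0)(u_1-u_2)\|,\qquad u_1,u_2\in\mathcal C. \tag{15}$$

**Proof.** In case (P), the operators $\mu(V_{u_1}\otimes V_{u_2}):F\to E^s$ are surjective by Lemma 3. They depend continuously on $(u_1,u_2)\in\mathcal C\times\mathcal C$. By compactness, they are uniformly bounded and have uniformly bounded right inverses. Then (12) gives $\|A(u_1)-A(u_2)\|\asymp\|u_1-u_2\|_*$, and Theorem 1 gives (15).

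In case (C), cover $\mathcal C$ by finitely many open balls on which (13) holds with $C\rho\le1/2$. Theorem 1 then gives (15) for all pairs whose distance is less than a Lebesgue number of the cover. The remaining pairs form a compact set, on which both norms in (15) are continuous. The linearized norm does not vanish there. Neither does the nonlinear one, since the Dirichlet-to-Neumann map determines conductivities bounded above and below when $d=2$ [18], and Lipschitz ones when $d\ge3$ [19]. ∎

For example, in case (P) one may take all nonnegative potentials in a closed ball of $E^s$ of any radius.

Every stability estimate for $A'(0)$ now passes to the nonlinear problem on $\mathcal C$. In particular,
$$\Big|\int_\Omega(u_1-u_2)\Phi\,dx\Big|\le C\|\Phi\|_{\mathcal R}\,\|A(u_1)-A(u_2)\|,\qquad \Phi\in\mathcal R .$$
For (C) with $d=2$ and $s=1$, Theorem 1.1 of [12] states, up to equivalent norms, that $\|h\|_{L^2}\le C_n\|A'(0)h\|$ whenever $h\in L^2$ and $\Delta^nh=0$. We obtain the nonlinear Lipschitz estimate
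$$\|u_1-u_2\|_{L^2}\le C(n,\mathcal C)\,\|A(u_1)-A(u_2)\|\qquad\text{for }u_1,u_2\in\mathcal C\text{ with }\Delta^n(u_1-u_2)=0 .$$

## 4. FEJÉR PROPERTY AND THE INFORMATION OPERATOR

Let $B$ be a positive definite self-adjoint operator in $L^2(\Omega)$, possibly unbounded. Its energy space $X=D(B^{1/2})$ carries the norm $\|B^{1/2}h\|_{L^2}$ and is dense in $L^2(\Omega)$.

Let $K$ be the restriction of $A'(u^0)$ to $X$, let $K^*$ be its adjoint with respect to $X$, and put $S=K^*K$. Then (2) and (3) become
$$K^*(A(u)-f_\delta)+\alpha(u-u^0)=0,\qquad T(u)=u-\gamma(S+\alpha)^{-1}\big[K^*(A(u)-f_\delta)+\alpha(u-u^0)\big].$$
The energy norm of the process is given by
$$\|h\|_\alpha^2=\|Kh\|^2+\alpha\|h\|_X^2 .$$
The Fejér property below refers to this norm, whereas [1] uses the norm of the solution space.

**Theorem 4.** *Consider (P) with $u^0=0$, and let $X\subset L^\infty(\Omega)$. The following are equivalent:*

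*(i) $X\subset E^{s-1}$.*

*(ii) There is a ball of $X$, centered at $u^0$ and consisting of admissible coefficients, on which the operator $T$ with $\gamma=1$ satisfies*
$$\|T(u)-T(u')\|_\alpha\le\tfrac12\|u-u'\|_\alpha\qquad\text{for all }\alpha>0\text{ and }f_\delta\in F .$$

*(iii) There are such a ball and a number $\gamma>0$ with the following property. For all $\alpha>0$, all $f_\delta\in F$, every solution $u_\alpha$ of (2) in the ball, and every $u$ in the ball,*
$$\|T(u)-u_\alpha\|_\alpha\le\|u-u_\alpha\|_\alpha .$$

*Moreover, if $X\subset\mathcal U$, then (ii) holds for both (P) and (C) at every admissible $u^0\in\mathcal U$.*

**Proof.** All the inclusions of $X$ are continuous by the closed graph theorem. Let $X\subset\mathcal U$. For $\gamma=1$,
$$T(u)-T(u')=-(S+\alpha)^{-1}K^*\big[A(u)-A(u')-K(u-u')\big].$$
Since $\|(S+\alpha)^{-1}K^*y\|_\alpha\le\|y\|$, estimate (13) gives (ii) on a small ball. Clearly, (ii) implies (iii).

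Assume (iii). A point $u'=K^*w$ of the ball solves (2) for the data $f_\delta=A(u')+\alpha w$. For $h=u-u'$, condition (iii) and the triangle inequality give
$$\big\|K(S+\alpha)^{-1}\big[K^*(A(u)-A(u'))+\alpha h\big]\big\|\le\frac2\gamma\|h\|_\alpha .$$
Let $\alpha\to0$, and let $P$ be the orthogonal projection onto the closure of the range of $K$. We obtain
$$\|P(A(u)-A(u'))\|\le\frac2\gamma\|K(u-u')\| .$$
The operator $K$ is injective, so the range of $K^*$ is dense and this inequality holds for all $u,u'$ in the ball. Differentiation gives
$$\|PA'(u)h\|\le\frac2\gamma\|Kh\|,\qquad h\in X, \tag{16}$$
at every interior point $u$ of the ball.

Put $w_0=1\otimes1$. For every $w\in F$, the product $\langle w,w_0\rangle$ is the value of $J(0)w$ at the origin. Since $X$ is dense in $L^2$, we have $\ker K^*=\ker J(0)$. Hence $w_0\perp\ker K^*$, that is, $Pw_0=w_0$. By (11) and (16),
$$\Big|\int_\Omega h\,(V_u1)^2dx\Big|\le\frac2\gamma\|Kh\|,\qquad h\in X .$$
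The Riesz representation theorem now gives $(V_u1)^2=J(0)w$ for some $w$ with $\|w\|\le2/\gamma$. Thus the functions $(V_u1)^2$ form a bounded set in $E^s$.

Fix $q\in X$. For small $\theta>0$, put $v_\theta=V_{\theta q}1$ and $\Phi_\theta=v_\theta^2-1$. As $\theta\to0$, the function $v_\theta$ tends to $1$ uniformly. So $\Phi_\theta\to0$ weakly in $E^s$. By (10), its coefficients satisfy $\sum\max_\Sigma|Y_{\ell k}|\to0$.

We check that this sum bounds the spectral radius in the algebra $E^s$. A homogeneous polynomial $Q$ of degree $n$ satisfies $\|Q\|_{E^s}\le\langle n\rangle^{2s}\max_\Sigma|Q|$. Applying this to the powers of $Q$ shows that its spectral radius is at most $\max_\Sigma|Q|$. In a commutative Banach algebra, the spectral radius is a continuous seminorm, and the bound follows.

For small $\theta$, the binomial series for $(1+\Phi_\theta)^{\pm1/2}$ therefore converge in $E^s$. Thus $v_\theta^{\pm1}\in E^s$, and
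$$\theta q=v_\theta^{-1}\Delta v_\theta\in E^{s-1}.$$
This proves (i). ∎

Under (ii), the process is strongly Fejér. Indeed, $\|T(u)-u\|_\alpha\le\frac32\|u-u_\alpha\|_\alpha$, and so
$$\|T(u)-u_\alpha\|_\alpha^2\le\|u-u_\alpha\|_\alpha^2-\tfrac13\|T(u)-u\|_\alpha^2 .$$

Suppose that $B^{-1}$ is the integral operator with the Gaussian kernel $\exp(-|x-y|^2/a^2)$, for any $a>0$. Then $X$ consists of restrictions of entire functions, so (ii) holds for both problems. By contrast, no Sobolev space $H^m(\Omega)$ with $m>d/2$ satisfies (i).

## 5. ERROR ESTIMATION FOR THE TWO-STAGE METHOD

Let $u^0\in\mathcal U$ be admissible. We treat two cases:

- (a) problem (P) or (C), with $X\subset\mathcal U$ and $\nu=0$;
- (b) problem (P), with $B=I$, $X=L^2(\Omega)$, and $\nu=1/2$.

Put $X_\nu=S^\nu X$ and $\|h\|_\nu=\|S^{-\nu}h\|_X$. In case (b), $X_\nu$ is the range of $K^*$, which is $E^s$ by Theorem 1. In both cases, therefore, $X_\nu$ is continuously embedded in $\mathcal U$.

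Fix an integer $m\ge1$ and define
$$\omega_\alpha(z)=\Big(\frac{\alpha}{z+\alpha}\Big)^m,\qquad g_\alpha(z)=\frac{1-\omega_\alpha(z)}{z}.$$
Let $\alpha_0=\|S\|$ and $0<\alpha\le\alpha_0$. Starting from $u^0$, consider the process
$$u^{n+1}=u^0+g_{\alpha_n}(S)K^*\big[f_\delta-A(u^n)+K(u^n-u^0)\big],\qquad\alpha_n=\max(\alpha,2^{-n}\alpha_0). \tag{17}$$
For $m=1$, this is (3) with $\gamma=1$, with the parameter lowered gradually to $\alpha$. Its fixed points at the level $\alpha$ are then the solutions of (2). For general $m$, a step takes one evaluation of $A$ and $m$ linear solves. The parameter $\alpha_n$ reaches $\alpha$ at $n_\alpha=\lceil\log_2(\alpha_0/\alpha)\rceil$.

**Theorem 5.** *In cases (a) and (b), there is an $\varepsilon>0$, independent of $\alpha$ and $\delta$, with the following properties. Let $f=A(\hat u)$ and $\hat h=\hat u-u^0$, and assume that*
$$\|\hat h\|_\nu\le\varepsilon,\qquad\delta\le\varepsilon\alpha^{\nu+1/2}.$$

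*(i) The iterates (17) are well defined and stay in the ball $\|u-u^0\|_\nu\le(3m+1)\varepsilon$. They converge geometrically, with ratio $2^{-m-1}$, to the unique fixed point at the level $\alpha$ in this ball. For $n\ge n_\alpha$,*
$$\|u^{n+1}-\hat u\|_X\le\|\omega_\alpha(S)\hat h\|_X+m\alpha^{-1/2}\big(\|K\omega_\alpha(S)\hat h\|+2\delta\big). \tag{18}$$
*In particular, the error tends to zero if $\alpha\to0$ and $\delta^2/\alpha\to0$.*

*(ii) Let $\hat h=S^pv$ with $\|v\|_X\le r$, where $p>0$, $\nu\le p\le m-1/2$, and $r\alpha_0^{p-\nu}\le\varepsilon$. If $\alpha=(\delta/r)^{2/(2p+1)}\le\alpha_0$, then both assumptions above hold, and for $n\ge n_\alpha=O(\ln(1/\delta))$,*
$$\|u^{n+1}-\hat u\|_X\le(3m+1)\,r^{1/(2p+1)}\delta^{2p/(2p+1)} . \tag{19}$$

*(iii) Along a sequence $\delta\to0$, every reconstruction method has worst-case error at least $\frac12r^{1/(2p+1)}\delta^{2p/(2p+1)}$ on the class in (ii).*

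**Proof.** Put $Q(h)=A(u^0+h)-A(u^0)-Kh$ and $\eta=2^{-m-1}$. By (13), we can choose $\varepsilon$ so that the ball $\|h\|_\nu\le(3m+1)\varepsilon$ corresponds to admissible coefficients and, on this ball,
$$\|Q(h)-Q(h')\|\le\eta\|K(h-h')\| . \tag{20}$$
We use the elementary bounds
$$z^a\omega_\alpha(z)\le\alpha^a\ \ (0\le a\le m),\qquad z^ag_\alpha(z)\le m\alpha^{a-1}\ \ (0\le a\le1),\qquad zg_\alpha(z)\le1 . \tag{21}$$

(i) Put $h^n=u^n-u^0$ and $b_n=\|K\omega_{\alpha_n}(S)\hat h\|$. By (21), $b_n\le\varepsilon\alpha_n^{\nu+1/2}$. Since $\alpha_{n+1}\ge\alpha_n/2$, we also have $b_n\le2^mb_{n+1}$. Formula (17) is equivalent to
$$h^{n+1}-\hat h=-\omega_{\alpha_n}(S)\hat h+g_{\alpha_n}(S)K^*\xi_n,\qquad\xi_n=f_\delta-f+Q(\hat h)-Q(h^n). \tag{22}$$
We prove by induction that
$$\|h^n\|_\nu\le(3m+1)\varepsilon,\qquad\|K(h^n-\hat h)\|\le2^{m+1}(b_n+\delta).$$
For $n=0$ this holds, because $\omega_{\alpha_0}\ge2^{-m}$ on the spectrum of $S$. If it holds for $n$, then (20) gives $\|\xi_n\|\le b_n+2\delta$. By (21) and (22),
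$$\|K(h^{n+1}-\hat h)\|\le b_n+\|\xi_n\|\le2^{m+1}(b_{n+1}+\delta),$$
$$\|h^{n+1}\|_\nu\le\|\hat h\|_\nu+m\alpha_n^{-\nu-1/2}(b_n+2\delta)\le(3m+1)\varepsilon .$$
This completes the induction. Estimate (18) follows from (21) and (22) with $\alpha_n=\alpha$. The two terms in (18) that contain $\hat h$ tend to zero with $\alpha$, by the spectral theorem and dominated convergence.

Let $T_\alpha$ be the step of (17) at the level $\alpha$, acting on $h$. On the ball, (20) and (21) give
$$\|K(T_\alpha h-T_\alpha h')\|\le\eta\|K(h-h')\|,\qquad\|T_\alpha h-T_\alpha h'\|_\nu\le m\eta\,\alpha^{-\nu-1/2}\|K(h-h')\| .$$
Hence the iterates converge geometrically in $X_\nu$. The fixed point is unique because $K$ is injective.

(ii) We have $\|\hat h\|_\nu\le r\alpha_0^{p-\nu}\le\varepsilon$ and $\delta=r\alpha^{p+1/2}\le\varepsilon\alpha^{\nu+1/2}$. By (21), the right-hand side of (18) is at most $(3m+1)r\alpha^p$. This is (19).

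(iii) The operator $K$ is compact by the compactness of $E^s\subset C(\bar\Omega)$ and Theorem 1. It is also injective, so $S$ has positive eigenvalues $z_j\to0$ with unit eigenvectors $y_j$. Put $h_j=rz_j^py_j$ and $\delta_j=rz_j^{p+1/2}$. Both $u^0$ and $u^0+h_j$ belong to the class. By (20),
$$\|A(u^0+h_j)-A(u^0)\|\le2\|Kh_j\|=2\delta_j .$$
The midpoint of the two exact data is thus within $\delta_j$ of each. On these data, any method errs by at least $\|h_j\|_X/2$ for one of the two solutions. ∎

**Remark 1.** With $m=2$, estimate (19) covers the whole range $0<p\le1$ considered in [1] in case (a), and the range $1/2\le p\le1$ in case (b). No nonlinearity condition is assumed. Since (4) holds in every Hilbert space $X\subset\mathcal U$, the convergence theorems for other methods under (4), such as the Landweber iteration [5], also apply there.

**Remark 2.** The results are proved for the ball, and convergence is local in an analytic norm. The converse statements are proved only for problem (P). They show that analyticity is necessary for the equivalence of linearizations and for the uniform Fejér property. They do not assert that the iterations diverge for each individual nonanalytic solution.
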